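\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eop}{\hfill $\Box$ \par\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{\bf Marshall's lemma fails in several dimensions: the exact error of the distribution function of the multivariate Grenander estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the line, the distribution function of the Grenander estimator is at least as accurate as the empirical one (Marshall), and under strict monotonicity the two are asymptotically equivalent (Kiefer and Wolfowitz). We prove that both statements fail in every dimension $d\ge2$. For \emph{every} bounded coordinatewise monotone density on the cube, the error is at least of order $r_n$, where $r_n\asymp n^{-1/2}(\log n)^{3/4}$ for $d=2$ and $r_n\asymp n^{-1/d}$ for $d\ge3$. Not even the mean of the estimator is $\sqrt n$-consistent. For smooth strictly monotone densities we show that the error divided by $r_n$ converges to an explicit non-random limit, both for the distribution function and for all smooth linear functionals. The worst-case error over bounded monotone densities has exact order $n^{-1/3}(\log n)^{1/2}$ for $d=2$ and $n^{-1/(2d-1)}$ for $d\ge3$. Finally, on a fine grid cross-validation does not detect this bias, and the Grenander--Stone estimator inherits it.
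\end{abstract}

\section{Introduction}\label{sec:intro}

Two classical theorems say that imposing monotonicity on a density does no harm to its distribution function. Let $F$ be the distribution function of a monotone density on an interval, $F_n$ the empirical distribution function, and $\hat F_n$ the distribution function of the Grenander estimator. Marshall \cite{marshall} proved that $\|\hat F_n-F\|_\infty\le\|F_n-F\|_\infty$. Kiefer and Wolfowitz \cite{kw} proved that $\|\hat F_n-F_n\|_\infty$ is of order $n^{-2/3}$, up to a logarithm, for smooth strictly monotone densities. Marshall's inequality was carried over to convex densities in \cite{drw} and to convex probability mass functions in \cite{bd}. A general form of the Kiefer--Wolfowitz theorem is given in \cite{dl}, and $\sqrt n$ limit theorems for linear functionals of the estimator are in \cite{jankowski,sohl}. All these results concern a totally ordered support.

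Pastukhov \cite{pastukhov} introduced the Grenander--Stone estimator, a cross-validated mixture of the empirical and Grenander estimators of a discrete distribution over a directed acyclic graph. Consistency, rates for a fixed distribution and confidence bands are treated there for a general graph. The one result restricted to a chain is Marshall's inequality. We ask what becomes of it for the basic example of a partial order, the coordinatewise order in $d\ge2$ variables.

The maximum likelihood estimator under this order was described by Polonik \cite{polonik}. Minimax rates in $L_1$ were found in \cite{biau}, and Hellinger rates for the estimator in \cite{gao}. For the parallel regression problem see \cite{hwcs,dz,han}. These papers measure the error of the fitted function. To our knowledge, it has not been determined whether its distribution function, or even its mean, is $\sqrt n$-consistent. It is known that upper sets do not form a Donsker class when $d\ge2$ \cite{dudley}. This does not settle the question, since a distribution function involves only boxes, and a mean involves only one test function.

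\subsection{Notation}

Throughout, $d\ge2$. We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $\one=(1,\dots,1)$. A function $h$ is \emph{increasing} if $x\preceq y$ implies $h(x)\le h(y)$. An \emph{upper set} is a set with increasing indicator, and a \emph{lower set} is the complement of an upper set. The letter $U$ always denotes an upper set. A \emph{box} $Q$ is a product of bounded intervals, and $|Q|$ is its volume. For a measure $\mu$ we write $\mu h=\int h\,d\mu$. The median of three numbers is denoted by $\med$.

Let $\mathcal F_B$ be the class of increasing probability densities on $[0,1]^d$ bounded by $B$. Decreasing densities are covered by reflection. We observe an i.i.d.\ sample $z_1,\dots,z_n$ from $f\in\mathcal F_B$. The law and distribution function of $f$ are $P$ and $F$, and their empirical versions are $P_n$ and $F_n$.

\subsection{Statement of the problem}

The Grenander estimator $\hat f_n$ maximises $\prod_k g(z_k)$ over all increasing densities $g$ on $[0,1]^d$. The coordinates of the observations cut the cube into $(n+1)^d$ cells, which we take closed from below. Replacing $g$ on each cell by its value at the lowest corner preserves the likelihood and does not increase the integral. So $\hat f_n$ is constant on cells. It is the isotonic regression of the values $P_n(Q)/|Q|$, with weights $|Q|$, over the directed acyclic graph of cells, cf.\ \cite{rwd,polonik}.

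Let $\hat P_n$ and $\hat F_n$ be the law and distribution function of $\hat f_n$. The problem is to find the size and the form of $\hat F_n-F$ and of $\hat P_nh-Ph$.

\subsection{Contribution of the paper}

We show that $\hat F_n$ is not $\sqrt n$-consistent at any $f\in\mathcal F_B$, find its exact worst-case rate, and identify the leading term of its error when $f$ is smooth and strictly increasing. We also locate, up to a logarithm, the grid size at which the Grenander--Stone estimator ceases to be equivalent to the empirical one.

The proofs rest on the following picture. The estimator arises from the data by moving mass upwards only. Smoothing out the sample in this way requires a definite amount of transport, and the displacements cannot cancel because they are all non-negative. We show that the resulting flow, divided by $r_n$, converges to a deterministic vector field.

Several tools are borrowed. Superadditive cell problems, and the use of a Caccioppoli inequality to prove a Liouville theorem, come from stochastic homogenisation \cite{dmm,akm}. The use of coordinatewise scaling to make the limit explicit is familiar from longest increasing subsequences \cite{deuschel,calder}. For $d=2$ we rely on the up-right matching theorem \cite{shor,ls,rt}.

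\subsection{Organisation of the paper}

Section \ref{sec:rate} defines the normalising sequence. Section \ref{sec:marshall} contains the universal lower bound and the worst-case rate, and Section \ref{sec:kw} the limit theorem. Section \ref{sec:grid} treats the Grenander--Stone estimator, and Section \ref{sec:disc} lists open questions. All proofs are in the supplementary material.

\section{The normalising sequence}\label{sec:rate}

For an open box $Q$ with side lengths $\lambda_1,\dots,\lambda_d$ let
\[
\W(Q)=\Big\{w:\R^d\to\R:\ w=0\text{ outside }Q,\ \ x\mapsto\sum_i x_i/\lambda_i+w(x)\text{ is increasing}\Big\}.
\]
Moving along an axis to the boundary of $Q$ shows that $|w|\le1$ for such $w$. Let $\xi_m$ be a Poisson process of intensity $m$ on the unit cube, minus its mean. Define
\[
T(m)=\E\max_{w\in\W((0,1)^d)}\xi_mw,\qquad \gamma(m)=\frac{T(m)}{m^{1-1/d}},\qquad r_n=n^{-1/d}\gamma(\sqrt n).
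\]
Once the values of $w$ at the points of the process are fixed, the least admissible $w$ is the best one. So the maximum is over a compact finite-dimensional set. The sequence $r_n$ depends only on $d$.

\begin{lemma}\label{lem:gamma}
For $d\ge3$, $\gamma(m)$ converges to a constant $\kappa_d\in(0,\infty)$. For $d=2$, $\gamma(m)\asymp(\log m)^{3/4}$, and $\gamma(m')/\gamma(m)\to1$ as $m\to\infty$, uniformly in $m'\in[m/\log m,\,m\log m]$.
\end{lemma}

Thus $r_n\sim\kappa_dn^{-1/d}$ for $d\ge3$, and $r_n\asymp n^{-1/2}(\log n)^{3/4}$ for $d=2$. In both cases $\sqrt n\,r_n\to\infty$.

\section{Failure of Marshall's inequality and the worst-case rate}\label{sec:marshall}

The first result needs neither smoothness nor strict monotonicity of $f$.

\begin{theorem}\label{thm:lower}
For every $f\in\mathcal F_B$ and every increasing $h\in C^1([0,1]^d)$,
\[
\frac{\hat P_nh-Ph}{r_n}\ \ge\ \int f^{1-1/d}\,(\partial_1h\cdots\partial_dh)^{1/d}\,dx-o_p(1).
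\]
In particular, $\|\hat F_n-F\|_\infty\ge r_n\{d^{-1}\int f^{1-1/d}dx-o_p(1)\}$, and
\[
\frac{\|\hat F_n-F\|_\infty}{\|F_n-F\|_\infty}\to\infty\quad\text{in probability.}
\]
\end{theorem}

So no constant factor can restore Marshall's inequality, even at a single density. The next theorem gives its sharp uniform replacement.

\begin{theorem}\label{thm:worst}
For every $B>1$,
\[
\sup_{f\in\mathcal F_B}\E\|\hat F_n-F\|_\infty\ \asymp\ r_n^{d/(2d-1)}\ \asymp\
\begin{cases}
n^{-1/3}(\log n)^{1/2},& d=2,\\
n^{-1/(2d-1)},& d\ge3,
\end{cases}
\]
with constants depending only on $d$ and $B$.
\end{theorem}

This loss is caused by maximum likelihood, and the constraint does not force it. Indeed, take an increasing density whose distribution function minimises the uniform distance to $F_n$, up to $1/n$. By the triangle inequality its error is at most $2\|F_n-F\|_\infty+1/n$.

\section{Exact asymptotics of the distribution function}\label{sec:kw}

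We now work under conditions of Kiefer--Wolfowitz type.

\begin{assumption}\label{as}
The density $f$ belongs to $C^1([0,1]^d)$, and $f,\partial_1f,\dots,\partial_df$ are strictly positive on $[0,1]^d$.
\end{assumption}

Define the vector field $j=(j_1,\dots,j_d)$ by
\begin{equation}\label{eq:j}
j_i=\frac{f^{1-1/d}\,(\partial_1f\cdots\partial_df)^{1/d}}{d\ \partial_if}.
\end{equation}
For $x\in(0,1]^d$ let $\Theta(x)$ be its flux through those faces of $[0,x]$ that lie inside the cube:
\[
\Theta(x)=\sum_{i:\,x_i<1}\ \int_{\{y\in[0,x]:\ y_i=x_i\}}j_i(y)\prod_{k\ne i}dy_k .
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{as} the following holds.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $C$ such that $\sup_U|\hat P_n(U)-P(U)|\le Cr_n$ with probability tending to one. Hence $\|\hat F_n-F\|_\infty$ and $\|\hat F_n-F_n\|_\infty$ both have exact order $r_n$ in probability.
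\item For every $x\in(0,1]^d$, and uniformly on compact subsets of $(0,1)^d$,
\[
\frac{F(x)-\hat F_n(x)}{r_n}\stackrel{p}{\to}\Theta(x).
\]
\item For every $h\in C^1([0,1]^d)$,
\[
\frac{\hat P_nh-Ph}{r_n}\stackrel{p}{\to}\int\nabla h\cdot j\,dx .
\]
\end{enumerate}
\end{theorem}

The leading error is therefore a pure bias. Whenever the limit in (iii) is non-zero, an interval of length $O_p(n^{-1/2})$ centred at $\hat P_nh$ has coverage tending to zero. This applies to every non-constant increasing $h\in C^1$.

For example, let $f(x)\propto\exp(\theta\cdot x)$ with all $\theta_i>0$, and let $\bar\theta$ be the geometric mean of the $\theta_i$. Then $j_i=f\bar\theta/(d\theta_i)$. To first order, and away from the boundary, $\hat F_n$ is $F$ translated by the vector with coordinates $r_n\bar\theta/(d\theta_i)$. Multiplying $\theta$ by a large constant does not change this vector, so steepness gives no protection.

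\section{The Grenander--Stone estimator on a grid}\label{sec:grid}

Divide the cube into $N^d$ equal cells, indexed by the graph $\{1,\dots,N\}^d$, where $N=N_n$. Let $\bm p$ be the vector of cell probabilities, $\hat{\bm p}_n$ the empirical estimator, and $\hat{\bm g}_n$ its isotonic regression. The Grenander--Stone estimator \cite{pastukhov} is
\[
\hat{\bm\phi}_n=\hat\beta_n\hat{\bm g}_n+(1-\hat\beta_n)\hat{\bm p}_n,
\]
where $\hat\beta_n\in[0,1]$ minimises the leave-one-out criterion for quadratic loss. Let $\hat F_n^{GS}$ be its distribution function. In this section uniform norms are taken over the grid points.

\begin{theorem}\label{thm:grid}
Let Assumption \ref{as} hold.
\begin{enumerate}[label=(\roman*)]
\item If $N^{d+2}(\log n)/n\to0$, then $\hat{\bm\phi}_n=\hat{\bm g}_n=\hat{\bm p}_n$ with probability tending to one.
\item If $N^{d+2}/n\to\infty$, then $\hat\beta_n\stackrel{p}{\to}1$. Moreover, for some $c>0$ and with probability tending to one,
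\[
\sqrt n\,\|\hat F_n^{GS}-F_n\|_\infty\ge c\,\min(N,n^{1/d})^{d/2-1}.
\]
\end{enumerate}
\end{theorem}

Apart from a logarithmic window, the Kiefer--Wolfowitz equivalence thus holds only on grids so coarse that isotonisation changes nothing. On finer grids with $d\ge3$, $\sqrt n$-consistency is lost as well. This does not conflict with the rates in \cite{pastukhov}, where $\bm p$ is fixed.

\section{Discussion and future directions}\label{sec:disc}

In one dimension the Grenander estimator can be used for the density and for its linear functionals at the same time. In higher dimensions such functionals should be computed from the empirical distribution.

Several questions remain open. We have not computed $\kappa_d$. For $d=2$ we have not shown that $\gamma(m)/(\log m)^{3/4}$ converges, and Theorem \ref{thm:main} does not require it. We also do not know the size of the fluctuations of $\hat F_n$ around its mean. Finally, one would expect a similar bias in multiple isotonic regression with random design, which would matter when that estimator is used as a first step in semiparametric inference.

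\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section*{Proofs of all results}

We write $Z=P_n-P$ and $v=\hat f_n-f$. The constants $c,C>0$ may change from line to line and do not depend on $n$, which is assumed large. We begin with the auxiliary results.

\begin{lemma}[Transport representation]\label{lem:pi}
There is a probability measure $\pi$ on pairs $(z,y)$, with marginals $P_n$ and $\hat P_n$, such that $\pi$-almost surely $z\preceq y$ and $\hat f_n$ is constant on the segment from $z$ to $y$. For every bounded measurable $\psi$,
\begin{equation}\label{eq:id}
Z\psi=\int v\psi\,dx+\int\{\psi(z)-\psi(y)\}\,d\pi .
\end{equation}
\end{lemma}
\textbf{Proof.}
Isotonic regression is a projection onto a cone. Hence $\hat P_nh\ge P_nh$ for increasing $h$ that are constant on cells, with equality for $h=\hat f_n$. The inequality extends to all bounded increasing $h$, because replacing $h$ by its value at the lowest corner of each cell preserves $P_nh$ and does not increase $\hat P_nh$. By Strassen's theorem \cite{strassen}, this stochastic ordering is equivalent to the existence of a coupling $\pi$ with $z\preceq y$. The function $\hat f_n(y)-\hat f_n(z)$ is non-negative and has $\pi$-integral zero, so it vanishes almost surely. By monotonicity, $\hat f_n$ is then constant on the segment. Identity \eqref{eq:id} only uses the marginals of $\pi$.
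\eop

The segments in Lemma \ref{lem:pi} will be called \emph{transport segments}. Define the \emph{flow} $J=(J_1,\dots,J_d)$, a vector of non-negative measures, by
\[
J(E)=\int\!\!\int_0^1(y-z)\,1_E\big(z+u(y-z)\big)\,du\,d\pi,\qquad |J|=J_1+\dots+J_d .
\]
For $h\in C^1$ we then have
\begin{equation}\label{eq:flow}
\hat P_nh-P_nh=\int\nabla h\cdot dJ .
\end{equation}

Let $Q_k$ be finitely many disjoint open boxes and let $b^k\in(0,\infty)^d$. Suppose that $w_k$ vanishes outside $Q_k$ and that $b^k\cdot x+w_k(x)$ is increasing. We call $w=\sum_kw_k$ a \emph{corrector} with slope field $b=\sum_kb^k1_{Q_k}$. The boxes cut any segment in disjoint relatively open intervals. Adding the increments over these intervals gives
\begin{equation}\label{eq:glue}
w(z)-w(y)\le\int_0^1b\big(z+u(y-z)\big)\cdot(y-z)\,du\qquad(z\preceq y).
\end{equation}
Together with \eqref{eq:id} this yields
\begin{equation}\label{eq:corr}
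Zw\le\int vw\,dx+\int b\cdot dJ .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\mathcal V$ be one of the classes $\W(Q)$, $\{1_{U\cap Q}\}_U$, $\{-1_{U\cap Q}\}_U$. Let $T_{\mathcal V}(\mu)=\E\sup_{w\in\mathcal V}\xi w$, where $\xi$ is the centred Poisson process with mean measure $\mu$. Then $T_{\mathcal V}$ is non-decreasing in $\mu$. For every $q>0$, with probability at least $1-n^{-q}$,
\[
\Big|\sup_{w\in\mathcal V}nZw-T_{\mathcal V}(nP)\Big|\le C_q\Big(\sqrt{nP(Q)\log n}+\log n\Big).
\]
The same holds, for real $n\ge2$, with $nZ$ replaced by the centred Poisson process with mean measure $nP$.
\end{lemma}
\textbf{Proof.}
Increasing $\mu$ adds an independent centred process, so monotonicity follows from Jensen's inequality. Both suprema have the law of
\[
G(\nu)=\sup_w\Big\{\sum_{k\le\nu}w(\eta_k)-nPw\Big\},
\]
where the $\eta_k$ are i.i.d.\ from $P(\cdot\mid Q)$ and $\nu$ is an independent binomial or Poisson variable with mean $m=nP(Q)$. Since $|w|\le1$, we have $|G(\nu)-G(\lfloor m\rfloor)|\le|\nu-\lfloor m\rfloor|$. Apply Bernstein's inequality to $\nu$, and the bounded differences inequality to $G(\lfloor m\rfloor)$.
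\eop

\noindent\textbf{Proof of Lemma \ref{lem:gamma}.}
Put $S(m)=\E\sup_U\xi_m(U)$, so that $S(m)\le m$. For $w\in\W((0,1)^d)$ the function $g=\sum_ix_i+w$ is increasing, with values in $[0,d]$ on the cube. Writing $g=\int_0^d1\{g>t\}\,dt$ gives $T(m)\le dS(m)$. Also $T(m)>0$, because the class contains $0$ and a non-zero smooth function.

\textbf{The case $d\ge3$.} Let $U_k$ be the union of the half-open dyadic cubes of side $2^{-k}$ that meet $U$. Each two-dimensional slice of $U_k$ is a staircase, so there are at most $4^{2^{k(d-1)}}$ such sets. Along each diagonal sequence of cubes, at most one cube meets both $U$ and its complement. Hence $|U_k\setminus U|\le d2^{-k}$. Bernstein's inequality and a union bound give
\[
\E\sup_U|\xi_m(U_k\setminus U_{k+1})|\le C\big(\sqrt{m2^{k(d-2)}}+2^{k(d-1)}\big).
\]
Sum this over $k<k_0$, where $2^{k_0}\asymp m^{1/d}$, and use $\xi_m(U)\le\xi_m(U_{k_0})+dm2^{-k_0}$. We obtain the known bound $S(m)\le Cm^{1-1/d}$, so $\gamma$ is bounded.

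Next, place $\lfloor1/\theta\rfloor^d$ disjoint cubes of side $\theta$ in the unit cube. Add their maximisers, each multiplied by $\theta$. By \eqref{eq:glue} the sum is admissible, which gives $\gamma(m)\ge(1-\theta)^d\gamma(\theta^dm)$. Letting $m\to\infty$ with $\theta^dm$ fixed shows that $\liminf\gamma=\sup\gamma$.

\textbf{The case $d=2$.} Take $n$ red and $n$ blue independent uniform points in the square, and match as many red points as possible to blue points above and to the right of them. The up-right matching theorem \cite{shor,ls,rt} states that the expected number of unmatched points has order $\sqrt n(\log n)^{3/4}$. By Hall's theorem, the number of unmatched red points is the largest excess of red over blue points in an upper set. Symmetrisation and Poissonisation therefore give
\begin{equation}\label{eq:LS}
s(m):=S(m)/\sqrt m\asymp(\log m)^{3/4}\qquad(m\ge2).
\end{equation}

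Let $\bar s(m)=\sup_{m'\le m}s(m')$. Given $U$, find the point where the main diagonal enters $U$, and round its coordinate down to a multiple $u$ of $1/m$. Then $U$ misses $[0,u)^2$ and contains all of $[u,1]^2$ except for an area of at most $2/m$. The two remaining rectangles each have area $u(1-u)\le1/4$. Apply Lemma \ref{lem:conc} to these rectangles and Bernstein's inequality to $\xi_m([u,1]^2)$, with a union bound over $u$. This gives
\[
S(m)\le2\max_uS\big(mu(1-u)\big)+C\sqrt{m\log m},
\]
and hence $\bar s(m)\le\bar s(m/4)+C\sqrt{\log m}$. By iteration and \eqref{eq:LS},
\begin{equation}\label{eq:slow}
\bar s(m\log m)-\bar s(m/\log m)\le C\sqrt{\log m}\,\log\log m=o(\bar s(m)).
\end{equation}
Placing squares of side at most $\theta$ along the antidiagonal gives $s(m)\ge(1-\theta)\bar s(\theta^2m)$. Therefore $s(m)\sim\bar s(m)$.

It remains to compare $\gamma$ with $s$. For $0<t<2$ let $H_t=\{x_1+x_2>t\}$. Let $Q_t=(0,t)^2$ if $t\le1$, and $Q_t=(t-1,1)^2$ otherwise. For admissible $w$, the boundary values force $\{g>t\}$ to agree with $H_t$ outside the closure of $Q_t$. Conversely, any upper set of $Q_t$, completed by $H_t$ outside $Q_t$, is an upper set $U_t$ of the plane, and $w=\int_0^2(1_{U_t}-1_{H_t})\,dt$ is admissible. The best $U_t$ is generated by a subset of the Poisson points, so it can be chosen measurably in $t$. Hence $T(m)=2\int_0^1S(mt^2)\,dt$, and by dominated convergence
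\[
\gamma(m)=2\int_0^1t\,s(mt^2)\,dt\sim\bar s(m).
\]
Now \eqref{eq:LS} and \eqref{eq:slow} finish the proof.
\eop

\begin{lemma}\label{lem:prob}
Let $f\in\mathcal F_B$ and $D_n(Q)=\max_{w\in\W(Q)}Zw$. The constants below depend only on $d$ and $B$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-1/n$, for all boxes $Q$ and all upper sets $U$,
\begin{equation}\label{eq:disc}
|Z(U\cap Q)|\le C\big(r_n|Q|^{1-1/d}+n^{-1}\log^2n\big).
\end{equation}
\item There is a sequence $\varepsilon_n\to0$ with the following property. For each open box $Q\subset[0,1]^d$ with $|Q|\ge n^{-2/3}$, with probability at least $1-n^{-3d}$,
\[
\frac{T(n|Q|\inf_Qf)}{n}-\varepsilon_nr_n|Q|^{1-1/d}\ \le\ D_n(Q)\ \le\ \frac{T(n|Q|\sup_Qf)}{n}+\varepsilon_nr_n|Q|^{1-1/d}.
\]
\end{enumerate}
\end{lemma}
\textbf{Proof.}
Rescaling the coordinates separately maps any box onto the unit cube and preserves the order. So (ii) follows from Lemma \ref{lem:conc}, since $\sqrt{m\log n}=o(\gamma(\sqrt n)m^{1-1/d})$ uniformly in $m\ge n^{1/3}$. For $d=2$ this uses $3/4>1/2$.

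For (i), first take boxes with corners in $n^{-1}\mathbb Z^d$. By taking complements and reflecting, the Poisson expectation for either sign is at most $S(nB|Q|)\le Cnr_n|Q|^{1-1/d}$. Apply Lemma \ref{lem:conc} and a union bound, using $\sqrt{m\log n}\le m^{2/3}+\log^2n$ when $d\ge3$. A general box differs from an inner grid box by a subset of $2d$ grid slabs of width $1/n$. With the required probability, every such slab contains at most $C\log n$ observations.
\eop

The next lemma is deterministic. We state it on a general box because the proof of Theorem \ref{thm:worst} uses it after a change of scale.

\begin{lemma}[A priori bounds]\label{lem:ap}
Let $\Omega$ be a closed box with sides at most $1$, and let $\Gamma_t$ be the set of its points at distance less than $t$ from the boundary. Let $A\ge1$ and $0<\ell\le1/2$. Suppose that $f\in C^1(\Omega)$, $0\le f\le A$ and $A^{-1}\le\partial_if\le A$. Suppose that $\hat f_n=f+v$ is bounded, non-negative and increasing, and that \eqref{eq:id} holds for a finite measure $\pi$ carried by transport segments. Suppose finally that, for all $U$ and $Q$,
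\begin{equation}\label{eq:H}
|Z(U\cap Q)|\le A\big(\ell^2|Q|^{1-1/d}+\ell^{d+7/4}\big).
\end{equation}
Then there are $M,M',C\ge1$, depending only on $A$ and $d$, such that:
\begin{enumerate}[label=(\roman*)]
\item $|v|\le M\ell$ outside $\Gamma_\ell$;
\item $|J|(Q)\le C\ell^{d+2}$ for every cube $Q$ of side $\ell$ that meets $\Omega\setminus\Gamma_{M'\ell}$;
\item if $\Omega=[0,1]^d$, then $|J|(\Gamma_{M'\ell})+\int_{\Gamma_{M'\ell}}\min(v^2,|v|)\,dx\le C\ell^3$.
\end{enumerate}
\end{lemma}
\textbf{Proof.}
We first show that, for every cube $Q$ of side $s\in[\ell,1]$,
\begin{equation}\label{eq:pen}
|Z(U\cap Q)|\le A^{-1}s\,|U\cap Q|+C\ell^{d+1}(\ell/s)^{1/2}.
\end{equation}
Cut each side of $Q$, starting from its lower end, into intervals of lengths $s/2,s/4,\dots,s2^{-k_0}$ and one remaining interval, where $2^{-k_0}\asymp\ell^{2d}$. This gives boxes $Q_k$, $k\in\{1,\dots,k_0+1\}^d$, and we apply \eqref{eq:H} to each of them. The boxes with some $k_i\ge k_0$, together with all the additive terms, contribute at most $C(k_0+1)^d\ell^{d+7/4}\le C\ell^{d+3/2}$.

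If $U$ meets any other box $Q_k$, it contains $Q_{k+\one}$, whose volume is $2^{-d}|Q_k|$. So it is enough to bound
\[
\sum_k\big(A\ell^2|Q_k|^{1-1/d}-A^{-1}2^{-d}s|Q_k|\big)_+ .
\]
A term is non-zero only if $|Q_k|^{1/d}\le C\ell^2/s$, and then it is at most $C\ell^2(\ell^2/s)^{d-5/4}|Q_k|^{1/(4d)}$. Since $\sum_k|Q_k|^{1/(4d)}\le Cs^{1/4}$, the sum is at most $C\ell^{d+1}(\ell/s)^{d-3/2}$. This proves \eqref{eq:pen}. Bound \eqref{eq:H} holds for lower sets with constant $2A$, so by reflection \eqref{eq:pen} holds for lower sets too.

\emph{Statement (i).} Let $x\notin\Gamma_\ell$ and $x'=x+\ell\one$, and suppose that $t=\hat f_n(x)>f(x')$. The indicator of $E=\{y\preceq x':\hat f_n(y)\ge t\}$ is non-increasing along transport segments. So \eqref{eq:id} gives $\int_Ev\le Z(E)$. The set $E$ contains $[x,x']$, and on $E$
\[
v(y)\ge t-f(x')+A^{-1}|x'-y|_\infty .
\]
The rest of $E$ lies in the shells $\{y\preceq x':s<|x'-y|_\infty\le2s\}$, where $s=\ell,2\ell,4\ell,\dots$ and $s\le1$. Each shell consists of $2^d-1$ cubes of side $s$, and $E$ meets each cube in an upper set. Use \eqref{eq:pen} on these cubes and \eqref{eq:H} on $[x,x']$. We get $(t-f(x'))\ell^d\le C\ell^{d+1}$, and so $v(x)\le C\ell$. The lower bound follows in the same way with $x'=x-\ell\one$ and $E=\{y\succeq x':\hat f_n(y)\le t\}$.

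\emph{Statement (ii).} Let $x_0$ be the centre of $Q$, $R=2A(2M+1)$ and $M'=R+2$. The cube $Q'=\{|x-x_0|_\infty\le R\ell\}$ lies in $\Omega\setminus\Gamma_\ell$. Put
\[
\psi=\Big(v+(M+1)\ell-\frac{|x-x_0|_\infty}{2A}\Big)_+1_{Q'} .
\]
By (i), $\psi$ is positive on $Q$ and zero on $\partial Q'$. Along a transport segment $\psi$ is Lipschitz, and where it is positive its derivative in $u$ is at most $-|y-z|_1/(2A)$. Hence \eqref{eq:id} gives $|J|(Q)\le2A(Z\psi-\int v\psi)$. On $Q'$ the function $\psi$ is a difference of two increasing functions bounded by $C\ell$. So $|Z\psi|\le C\ell^{d+2}$ by \eqref{eq:H}. Also $|\int v\psi|\le C\ell^{d+2}$ by (i).

\emph{Statement (iii).} Put
\[
\tilde v=\min(\hat f_n,A+1)-f,\qquad\rho=\frac{(\operatorname{dist}(\cdot,\partial\Omega)-M'\ell)_+}{2A},\qquad\psi=\med(\tilde v-\rho,\,0,\,\tilde v+\rho).
\]
The function $\psi$ is non-increasing along transport segments and equals $\tilde v$ on $\Gamma_{M'\ell}$. So \eqref{eq:id} gives
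\[
\int v\psi\,dx+A^{-1}|J|(\Gamma_{M'\ell})\le Z\psi .
\]
We have $v\psi\ge\psi^2$ everywhere, and $v\psi\ge\min(v^2,|v|)$ on $\Gamma_{M'\ell}$. It therefore suffices to show that $Z\psi-\frac12\int\psi^2\le C\ell^3$.

By (i), $\psi$ vanishes outside $\Gamma_{C\ell}$. The functions $h=2f$ and $g=h+\psi$ are increasing and bounded by a constant. With $E_t=\{h\le t<g\}$,
\begin{equation}\label{eq:coarea}
Z\psi_+-\frac12\int\psi_+^2\,dx=\int\Big\{Z(E_t)-\int_{E_t}(t-h)\,dx\Big\}dt,
\end{equation}
where $t$ runs over a bounded interval. Fix $t$ and subdivide $\Omega$ dyadically. Stop at a cube of side $s$ when $|h-t|\ge s$ throughout it, or when $s<2\ell$. On each final cube $|h-t|\le Cs$. Since $\partial_ih\ge2/A$, each row of cubes parallel to an axis contains at most $C$ final cubes of side $s$. Counting along rows parallel to the faces, at most $Cs^{2-d}$ of them meet $\Gamma_{C\ell}$.

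A final cube on which $h\ge t+s$ does not meet $E_t$. One on which $h\le t-s$ meets $E_t$ in an upper set, and by \eqref{eq:pen} it contributes at most $C\ell^{d+1}(\ell/s)^{1/2}$ to the integrand in \eqref{eq:coarea}. A cube with $s<2\ell$ contributes at most $C\ell^{d+1}$ by \eqref{eq:H}, because $E_t$ is a difference of nested upper sets. The integrand is thus at most
\[
C\sum_ss^{2-d}\ell^{d+1}(\ell/s)^{1/2}\le C\ell^3 .
\]
The negative part of $\psi$ is treated in the same way, using lower sets.
\eop

For $\ell=\sqrt{r_n}$ we have $1/n\le C\ell^{2d}$, so \eqref{eq:disc} implies \eqref{eq:H}. The next lemma identifies the flow at this scale.

\begin{lemma}[Local limit of the flow]\label{lem:local}
Let Assumption \ref{as} hold and let $\ell=\sqrt{r_n}$. Fix a realisation and a subsequence along which \eqref{eq:disc} holds and, for every $K$,
\begin{equation}\label{eq:cell}
\sup_Q\Big|\frac{D_n(Q)}{r_nP(Q)^{1-1/d}}-1\Big|\to0,
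\end{equation}
where $Q\subset[0,1]^d$ runs over open boxes with all sides in $[\ell/K,K\ell]$. Then, uniformly for $x$ in compact subsets of $(0,1)^d$,
\[
v(x)/\ell\to0,\qquad\ell^{-d-2}J\big(x+[0,\ell)^d\big)\to j(x).
\]
\end{lemma}
\textbf{Proof.}
It suffices to take $x_n\to x_0\in(0,1)^d$ and prove both limits at $x_n$ along a further subsequence. Put
\[
a=\nabla f(x_0),\qquad\sigma(b)=f(x_0)^{1-1/d}(b_1\cdots b_d)^{1/d},\qquad j^0=\nabla\sigma(a).
\]
Then $j^0=j(x_0)$ and $a_ij^0_i=\sigma(a)/d$.

\emph{Step 1: rescaling.} Use the coordinates $y=(x-x_n)/\ell$. In them let $v_n=v/\ell$ and $f_n=(f-f(x_n))/\ell$, and let $\zeta_n$ and $J^n$ be the images of $\ell^{-d-1}Z$ and $\ell^{-d-2}J$. With $\pi$ scaled like $Z$, relations \eqref{eq:id} and \eqref{eq:corr} keep their form. Also $\nabla f_n\to a$ locally uniformly.

By Lemma \ref{lem:ap}, every fixed unit cube eventually has $|v_n|\le M$ and $|J^n|$-mass at most $C$. So we may assume that $J^n$ converges vaguely to $q\,dy+J^s$, where $J^s$ is singular. By a diagonal argument we may also assume that the increasing functions $v_n+f_n$ converge at rational points. Monotonicity then gives a function $v_\infty$ such that $v_\infty+a\cdot y$ is increasing, $|v_\infty|\le M$, and
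\begin{equation}\label{eq:cont}
v_n(y_n)\to v_\infty(y)\quad\text{whenever }y_n\to y\text{ and }v_\infty\text{ is continuous at }y.
\end{equation}
Almost every $y$ is such a point, since each line in the direction $\one$ contains only countably many discontinuities.

For an open box $O$ with sides $\lambda/b_1,\dots,\lambda/b_d$, condition \eqref{eq:cell} reads
\begin{equation}\label{eq:cell2}
\max\{\zeta_nw:\ w=0\text{ outside }O,\ b\cdot y+w\text{ increasing}\}\to\sigma(b)|O|,
\end{equation}
and these $w$ satisfy $|w|\le\lambda$. Now let $O$ be any box, and let $b$ be a positive vector field that is constant on each of finitely many boxes partitioning $O$. Fill almost all of each piece with small boxes of the matching shape. For every $\varepsilon>0$ this gives correctors $w_n$, with slope field at most $b1_O$, such that
\begin{equation}\label{eq:fill}
|w_n|\le\varepsilon,\qquad\liminf_n\zeta_nw_n\ge\int_O\sigma(b)\,dy-\varepsilon .
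\end{equation}

\emph{Step 2: a lower bound on the flow.} Insert \eqref{eq:fill}, with constant $b$, into \eqref{eq:corr}, and let $n\to\infty$ and then $\varepsilon\to0$. We find that the measure $b\cdot(q\,dy+J^s)$ gives mass at least $\sigma(b)|O|$ to every closed box $O$. By Lebesgue differentiation, at almost every point $b\cdot q\ge\sigma(b)$ for all rational positive $b$, and hence for all positive $b$. This forces $q_i>0$, and the choice $b_i=1/q_i$ gives $\prod_it_i\ge1$, where $t_i=q_i/j^0_i$. Therefore
\begin{equation}\label{eq:coerc}
a\cdot(q-j^0)=\frac{\sigma(a)}d\sum_i(t_i-1)\ge\frac{\sigma(a)}d\sum_i(t_i-1-\log t_i)\ge c\min\big(|q-j^0|,|q-j^0|^2\big).
\end{equation}

\emph{Step 3: an upper bound on the noise.} Let $\chi\ge0$ be smooth with compact support, and put
\[
\beta_n=\chi\nabla f_n-v_n\nabla\chi,\qquad\beta=\chi a-v_\infty\nabla\chi .
\]
We claim that
\begin{equation}\label{eq:noise}
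\limsup_n\zeta_n(\chi v_n)\le\int\beta\cdot j^0\,dy .
\end{equation}
Take an open box $O$ that contains the support of $\chi$ and has sides proportional to $1/a_i$. Partition it into boxes of diameter at most $\eta$. On each piece let $\bar\beta_i$ be $\eta$ plus the upper limit in $n$ of the supremum of $\beta_{n,i}$ over that piece. Let $K$ be so large that $Ka-\bar\beta$ is positive, and take $w_n$ from \eqref{eq:fill} with $b=Ka-\bar\beta$.

Since $v_n+f_n$ is increasing, the derivative of $\chi v_n$ along any line parallel to the $i$th axis is at least $-\beta_{n,i}$, as a measure. With \eqref{eq:glue}, this shows that $Ka\cdot y+\chi v_n+w_n$ is increasing for large $n$. So \eqref{eq:cell2} applies to $\chi v_n+w_n$ with slope $Ka$. Subtracting \eqref{eq:fill} and letting $\varepsilon\to0$, we obtain
\[
\limsup_n\zeta_n(\chi v_n)\le\int_O\{\sigma(Ka)-\sigma(Ka-\bar\beta)\}\,dy .
\]
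Since $\sigma$ is homogeneous of degree one, the right side tends to $\int_O\bar\beta\cdot j^0\,dy$ as $K\to\infty$. By \eqref{eq:cont}, $\bar\beta\to\beta$ boundedly and almost everywhere as $\eta\to0$. This proves \eqref{eq:noise}.

\emph{Step 4: a Liouville argument.} The function $v_n+f_n$ is constant on transport segments, so \eqref{eq:id} gives
\begin{equation}\label{eq:energy}
\zeta_n(\chi v_n)=\int\chi v_n^2\,dy+\int\beta_n\cdot dJ^n .
\end{equation}
Let $\beta_*(y)$ be the coordinatewise lower limit of $\beta_n(y')$ as $n\to\infty$ and $y'\to y$. Apply the portmanteau theorem to the lower semicontinuous envelope of $\inf_{n\ge k}\beta_{n,i}$, and let $k\to\infty$. This gives
\[
\liminf_n\int\beta_n\cdot dJ^n\ge\int\beta_*\cdot(q\,dy+dJ^s).
\]
By \eqref{eq:cont}, $\beta_*=\beta$ almost everywhere. At every point, $\beta_{*,i}\ge\chi a_i-M|\nabla\chi|$.

Define the measure $e=\{v_\infty^2+a\cdot(q-j^0)\}\,dy+a\cdot J^s$, which is non-negative by \eqref{eq:coerc}. Combining \eqref{eq:noise} and \eqref{eq:energy}, we get
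\[
\int\chi\,de\le\int|\nabla\chi|\,|v_\infty|\,|q-j^0|\,dy+M\int|\nabla\chi|\,d|J^s|\le C_0\int|\nabla\chi|\,de .
\]
The last step uses \eqref{eq:coerc} and $|v_\infty|\le M$, and $C_0$ does not depend on $\chi$.

The $e$-masses of unit cubes are uniformly bounded. So by truncation the inequality extends to $\chi=\exp\{-(1+|y|^2)^{1/2}/(2C_0)\}$. For this function $C_0|\nabla\chi|\le\chi/2$, and hence $e=0$. Thus $q=j^0$, $J^s=0$ and $v_\infty=0$ almost everywhere. By monotonicity $v_\infty=0$ everywhere. It follows that $v_n(0)\to0$ and $J^n([0,1)^d)\to j^0$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Let $\ell=\sqrt{r_n}$ and assume \eqref{eq:disc}. The function $\psi=\med(-\ell,v,\ell)$ is non-increasing along transport segments, and both $f$ and $f+\psi$ are bounded and increasing. So \eqref{eq:id} and \eqref{eq:disc} give $\int v\psi\le Z\psi\le Cr_n$. Since $v\psi\ge\ell|v|-\ell^2$, it follows that $\int|v|\le C\ell$.

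Let $I$ be the integral in the theorem and fix $\varepsilon>0$. Bounded increasing functions are Riemann integrable. So there are finitely many disjoint open boxes $O_k$, numbers $f_k>0$ and positive vectors $b^k$ such that $f\ge f_k$ and $\nabla h\succeq b^k$ on $O_k$, and
\[
\sum_kf_k^{1-1/d}(b^k_1\cdots b^k_d)^{1/d}|O_k|\ge I-\varepsilon .
\]
Fill each $O_k$, up to volume $o(1)$, with open boxes $Q$ of sides $\varepsilon\ell/b^k_i$. Let $w$ be $\varepsilon\ell$ times the sum of the maximisers in $D_n(Q)$. For these boxes $n|Q|\asymp\sqrt n\,\gamma(\sqrt n)^{d/2}$, so $\gamma(nf_k|Q|)\sim\gamma(\sqrt n)$ by Lemma \ref{lem:gamma}. Lemma \ref{lem:prob}(ii) then gives $Zw\ge r_n(I-2\varepsilon)$ with probability tending to one.

The slope field of $w$ is at most $\nabla h$. By \eqref{eq:flow} and \eqref{eq:corr},
\[
\hat P_nh-P_nh\ge Zw-\varepsilon\ell\int|v|\,dx\ge r_n(I-C\varepsilon).
\]
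Since $Zh=O_p(n^{-1/2})=o_p(r_n)$, the first claim follows. For $h=\sum_ix_i$, integrating the marginal distribution functions gives $\hat P_nh-Ph\le d\|\hat F_n-F\|_\infty$. Finally, $\|F_n-F\|_\infty=O_p(n^{-1/2})$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:worst}.}
Put $\delta_n=r_n^{d/(2d-1)}$.

\textbf{The upper bound.} Take $\delta\asymp\delta_n$ with $1/\delta$ an integer, and assume \eqref{eq:disc}. For $t\in[0,1]$ let
\[
H=\{x_1>t\},\qquad g(x)=f(t,x_2,\dots,x_d),\qquad\psi=\med\big(0,(\hat f_n-g)/\delta,1\big).
\]
We have $(f-g)(1_H-\psi)\ge0$ and $(\hat f_n-g)(1_H-\psi)\le\delta$. Hence $v1_H\le v\psi+\delta$. Since $\psi$ is non-increasing along transport segments, \eqref{eq:id} gives
\[
\hat P_n(H)-P(H)\le\delta+Z\psi .
\]

Split the cube into $\delta^{1-d}$ columns $Q$, each the product of $[0,1]$ and a cube of side $\delta$. Because $r_n\asymp\delta^{(2d-1)/d}$, bound \eqref{eq:disc} gives $|Z(U\cap Q)|\le C\delta^d$. Let $\omega_Q$ be the oscillation of $g$ on $Q$. Both $g$ and $g+\delta\psi$ are increasing, so
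\[
|Z(\psi1_Q)|\le C\delta^d(1+2\omega_Q/\delta).
\]
Telescoping along diagonal sequences of columns gives $\sum_Q\omega_Q\le dB\delta^{2-d}$. Hence $Z\psi\le C\delta$, and so $\hat P_n(H)-P_n(H)\le C\delta$. The same holds for the other coordinates. Using $\pi$, we conclude that for every $x$
\[
0\le F_n(x)-\hat F_n(x)\le\sum_i\pi(z_i\le x_i<y_i)\le C\delta .
\]
Since $\E\|F_n-F\|_\infty\le Cn^{-1/2}$ and \eqref{eq:disc} fails with probability at most $1/n$, the upper bound follows.

\textbf{The lower bound.} Let $\alpha=K\delta_n$, where $K$ is a constant to be chosen, and take
\[
f(x)=1+\frac{\min(B-1,1)}d\Big\{\alpha\big(x_1-\tfrac12\big)+\sum_{i\ge2}\big(x_i-\tfrac12\big)\Big\}.
\]
Then $f\in\mathcal F_B$ and $f\ge1/2$. Replace the coordinate $x_1$ by $\alpha x_1$, and multiply all measures by $\alpha$. The domain becomes $\Omega=[0,\alpha]\times[0,1]^{d-1}$, and \eqref{eq:id} is preserved. Bound \eqref{eq:disc} now implies \eqref{eq:H} with
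\[
\ell^2=r_n\alpha^{1/d}=K^{1/d}\delta_n^2 .
\]
So Lemma \ref{lem:ap} applies, with $A$ independent of $K$. Fix $K$ so that $\alpha/\ell=K^{1-1/(2d)}\ge4M'+2$. Then $\Omega\setminus\Gamma_{M'\ell}$ contains at least $c\alpha\ell^{-d}$ disjoint open cubes $Q$ of side $\ell$.

Cut each of these cubes into $L$ boxes with sides $(\ell/L,\ell,\dots,\ell)$, where $L$ is fixed. In the original coordinates these boxes have volume of order $\delta_n^{d-1}\gg n^{-1/2}$. By Lemmas \ref{lem:gamma} and \ref{lem:prob}(ii), with probability tending to one each box $Q'$ carries some $w\in\W(Q')$ with $Zw\ge c\ell^2(\ell^d/L)^{1-1/d}$ in the new scale. Here $c$ does not depend on $L$. Applying \eqref{eq:corr} to the sum of these functions over one cube gives
\[
cL^{1/d}\ell^{d+1}\le M\ell^{d+1}+\ell^{-1}|J|(Q)+L\ell^{-1}J_1(Q)\le C\ell^{d+1}+L\ell^{-1}J_1(Q).
\]
For a large enough constant $L$ we get $J_1(Q)\ge\ell^{d+2}/L$, and hence $J_1(\Omega)\ge c\alpha\ell^2$.

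Returning to the original coordinates divides $J_1$ by $\alpha^2$. By \eqref{eq:flow}, the first coordinates of the means of $\hat P_n$ and $P_n$ then differ by at least $c\ell^2/\alpha\ge c\delta_n$. So $\|\hat F_n-F_n\|_\infty\ge c\delta_n$ with probability tending to one. This suffices, because $n^{-1/2}=o(\delta_n)$.
\eop

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Let $\ell=\sqrt{r_n}$. On the event \eqref{eq:disc}, Lemma \ref{lem:ap} applies with $\Omega=[0,1]^d$. Write $\Gamma=\Gamma_{M'\ell}$.

\emph{Statement (i).} Replace $U\ne\emptyset$ by the upper set that it generates in $\R^d$. The function $\tau(x)=\inf\{u:x+u\one\in U\}$ is 1-Lipschitz for $|\cdot|_\infty$. Let $\psi=\med(0,1-\tau/\ell,1)$ and $E=\{x\in\Omega:0\le\tau(x)\le\ell\}$. Outside $E$, $\psi$ is locally constant and equal to $1_U$. So \eqref{eq:id} gives
\[
|\hat P_n(U)-P(U)|\le|Z\psi|+\ell^{-1}|J|(E)+\int_E|v|\,dx .
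\]
Since $\psi$ is increasing, $|Z\psi|\le Cr_n$. In a grid of mesh $\ell$, the set $E$ meets boundedly many cubes of each diagonal sequence, and hence at most $C\ell^{1-d}$ cubes. Lemma \ref{lem:ap} gives $|J|(E)\le C\ell^3$. It also gives $\int_E|v|\le C\ell^2$, if on $\Gamma$ we use $|v|\le\ell+\min(v^2,|v|)/\ell$. This proves the upper bound. The matching lower bound is Theorem \ref{thm:lower}.

\emph{Reduction to Lemma \ref{lem:local}.} For boxes with corners in $n^{-1}\mathbb Z^d$, convergence in probability in \eqref{eq:cell} follows from Lemmas \ref{lem:gamma} and \ref{lem:prob}(ii) and a union bound. If $Q'\subset Q$ and each side of $Q'$ is at least $1-\varepsilon$ times that of $Q$, then $(1-\varepsilon)\W(Q')\subset\W(Q)$. Inner and outer approximation thus extend \eqref{eq:cell} to all boxes.

So every subsequence has a further subsequence along which, almost surely, the conditions of Lemma \ref{lem:local} hold eventually and $\|F_n-F\|_\infty=o(r_n)$. It suffices to prove (ii) and (iii) for such a realisation.

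\emph{Statement (ii).} For an integer $K$ let
\[
\psi(y)=\prod_{i:\,x_i<1}\med\Big(0,\ 1-\frac{y_i-x_i}{K\ell},\ 1\Big).
\]
This function differs from $1_{[0,x]}$ only on the union $E$ of the slabs $\{x_i<y_i<x_i+K\ell\}$ with $x_i<1$. It is an average of indicators of boxes $[0,x']$, so $Z\psi=o(r_n)$. Formula \eqref{eq:flow} applies to $\psi$, because $J_i$ gives no mass to hyperplanes orthogonal to the $i$th axis. Therefore
\begin{equation}\label{eq:last}
\Big|F(x)-\hat F_n(x)-\sum_i\int|\partial_i\psi|\,dJ_i\Big|\le\int_E|v|\,dy+o(r_n).
\end{equation}

Fix $\eta>0$ smaller than the distance from $\{0,1\}$ of every $x_i<1$. Split $E$ into its parts outside $\Gamma_\eta$, in $\Gamma_\eta\setminus\Gamma$, and in $\Gamma$. Their volumes are at most $CK\ell$, $CK\eta\ell$ and $CK\ell^2$. Apply Lemma \ref{lem:local} to the first part, Lemma \ref{lem:ap}(i) to the second, and Lemma \ref{lem:ap}(iii) with the Cauchy--Schwarz inequality to the third. This gives
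\[
\int_E|v|\,dy\le o(K\ell^2)+CK\eta\ell^2+C\sqrt K\,\ell^{5/2}.
\]

Next, $|\partial_i\psi|\le1/(K\ell)$. Equality holds on the part of the $i$th slab where $y_k\le x_k$ for all $k\ne i$. Elsewhere $\partial_i\psi=0$, except on a set covered by $CK^2\ell^{2-d}$ cubes of side $\ell$. Tile the slabs by such cubes, and consider the sum in \eqref{eq:last} over the same three parts. By Lemma \ref{lem:local}, the first part contributes $r_n\{\Theta(x)+O(\eta)+o(1)\}$. By Lemma \ref{lem:ap}(ii), the second contributes at most $C\eta r_n$. By Lemma \ref{lem:ap}(iii), the third contributes at most $Cr_n/K$. Hence
\[
\limsup_n\Big|\frac{F(x)-\hat F_n(x)}{r_n}-\Theta(x)\Big|\le CK\eta+\frac CK .
\]
Let $\eta\to0$ and then $K\to\infty$. All the estimates are uniform for $x$ in a compact subset of $(0,1)^d$.

\emph{Statement (iii).} By Lemma \ref{lem:local}, $J/r_n\to j\,dx$ vaguely on $(0,1)^d$. By Lemma \ref{lem:ap}, $|J|(\Gamma_\eta)/r_n\le C(\eta+\ell)$. So the convergence is weak on $[0,1]^d$, and the claim follows from \eqref{eq:flow} and $Zh=o_p(r_n)$.
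\eop

\noindent\textbf{Proof of Theorem \ref{thm:grid}.}
\emph{Statement (i).} The probabilities of adjacent cells differ by at least $cN^{-d-1}$. By Bernstein's inequality,
\[
\|\hat{\bm p}_n-\bm p\|_\infty=O_p\Big(\sqrt{N^{-d}(\log n)/n}+(\log n)/n\Big)=o_p(N^{-d-1}).
\]
So $\hat{\bm p}_n$ is isotonic with probability tending to one.

\emph{Statement (ii), the bias.} Group the cells into blocks of side $m=\lceil Nn^{-1/d}\rceil$. Each row has $N'=\lfloor N/m\rfloor\asymp\min(N,n^{1/d})$ complete blocks. Each complete block has probability of order $(N')^{-d}\ge1/n$. In every row of complete blocks parallel to the first axis, arrange the first $2\lfloor N'/4\rfloor$ blocks into adjacent pairs $(Q,Q')$.

Let $\bm w$ equal $1/2$ on the block of each pair with the larger count, $-1/2$ on the other block, and $0$ elsewhere. Ties are broken arbitrarily. Let $h_{\bm s}=\sum_i\lceil s_i/m\rceil$. Then $\bm h+\bm w$ is isotonic, so
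\[
\langle\hat{\bm g}_n-\hat{\bm p}_n,\bm h\rangle\ge\frac12\sum_{(Q,Q')}|P_n(Q)-P_n(Q')|-\langle\hat{\bm g}_n,\bm w\rangle .
\]
The $\hat{\bm g}_n$-masses of the blocks increase along each row, and only the first half of the row is used. Telescoping gives $\langle\hat{\bm g}_n,\bm w\rangle\le1/N'$.

For $Y=P_n(Q)-P_n(Q')$, a comparison of the second and fourth moments gives
\[
\E|Y|\ge\tfrac12\E|Y-\E Y|\ge c\{n(N')^d\}^{-1/2}.
\]
So the sum over pairs has mean at least $c\{(N')^d/n\}^{1/2}$. Its variance is at most $C/n$ by the Efron--Stein inequality. Since $(N')^{d+2}/n\to\infty$, with probability tending to one
\[
\langle\hat{\bm g}_n-\hat{\bm p}_n,\bm h\rangle\ge c\{(N')^d/n\}^{1/2}.
\]
Up to a constant, $\bm h$ is a sum of at most $dN'$ indicators of half-spaces. Hence
\[
\hat\beta_n\langle\hat{\bm g}_n-\hat{\bm p}_n,\bm h\rangle\le dN'\|\hat F_n^{GS}-F_n\|_\infty .
\]
It remains to show that $\hat\beta_n\to1$.

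\emph{Statement (ii), the mixture parameter.} Let $\bm X=n\hat{\bm p}_n$, $\bm\xi=\bm X-n\bm p$, and let $\Pi$ be the isotonic projection. Norms are Euclidean, and $\bm e_s$ is the indicator of cell $s$. By the max-min formula $\Pi$ is order preserving, and it also preserves sums \cite{rwd}. So $\bm u^s=\Pi\bm X-\Pi(\bm X-\bm e_s)$ is a probability vector.

Put $\bm R^s=(\bm X-\bm e_s)-\Pi(\bm X-\bm e_s)$. The leave-one-out criterion is proportional to $\sum_sX_s\|n\bm e_s-\bm X+\beta\bm R^s\|^2$. Since $\sum_sX_s(\bm X-n\bm e_s)=0$, its unconstrained minimiser is $b_n/a_n$, where
\begin{align*}
a_n&=\sum_sX_s\|\bm R^s\|^2\le n(\|\bm\xi\|+1)^2,\\
b_n&=\sum_sX_s\langle\bm X-n\bm e_s,\bm u^s-\bm e_s\rangle\ge n^2-\|\bm X\|^2-n\sum_sX_su^s_s .
\end{align*}
The first bound holds because $n\bm p$ is isotonic.

We have $\|\bm p\|^2\le\|\bm p\|_\infty\to0$, so $\E\|\bm X\|^2=o(n^2)$. Expand $\|\bm\xi\|^2$ over pairs of observations. The diagonal part is at most $n(1+\|\bm p\|^2)$, and the rest is centred with variance at most $2n^2\|\bm p\|^2$. Thus $a_n\le n^2(1+o_p(1))$.

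Let $\bm X'$ be the counts of the first $n-1$ observations. By exchangeability,
\[
\E\sum_sX_su^s_s=\E\langle\bm X,\Pi\bm X\rangle-n\E\langle\bm p,\Pi\bm X'\rangle\le\E\langle\bm\xi,\Pi\bm X\rangle+n\|\bm p\|_\infty .
\]
So it suffices to prove that $\E\langle\bm\xi,\Pi\bm X\rangle=o(n)$.

Fix a large $L$. Cut each line of cells parallel to the first axis into segments of length between $L$ and $2L$, and let $\bar{\bm p}$ be $\bm p$ averaged over segments. Then $n^2\|\bm p-\bar{\bm p}\|^2\le CL^2n^2N^{-d-2}=o(n)$. The vector $\bm y=\Pi\bm X-n\bar{\bm p}$ is increasing on each segment, and $\|\bm y\|\le\|\bm\xi\|+o(\sqrt n)$.

In each segment keep the first and last $\lceil\sqrt L\rceil$ cells as singletons. Cut the rest into as few runs of length at most $L^{1/4}$ as possible. Let $\Pi_0$ be the averaging over these runs, an orthogonal projection of rank at most $CL^{-1/4}N^d$. On the middle part of a segment, monotonicity bounds $|y_s|$ by $L^{-1/4}$ times the norm of $\bm y$ on that segment. This gives $\|\bm y-\Pi_0\bm y\|^2\le4L^{-1/4}\|\bm y\|^2$. Also $\E\|\Pi_0\bm\xi\|^2\le CL^{-1/4}n$, because the covariance matrix of $\bm\xi$ has norm at most $n\|\bm p\|_\infty$. By the Cauchy--Schwarz inequality, for large $n$
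\[
\E\langle\bm\xi,\Pi\bm X\rangle=\E\langle\bm\xi,\bm y\rangle\le CL^{-1/8}n .
\]
Since $L$ is arbitrary, $b_n\ge n^2(1-o_p(1))$, and so $\hat\beta_n\stackrel{p}{\to}1$.
\eop

\begin{thebibliography}{99}

\bibitem{akm} Armstrong, S., Kuusi, T. and Mourrat, J.-C. (2019). \emph{Quantitative Stochastic Homogenization and Large-Scale Regularity}. Springer.

\bibitem{bd} Balabdaoui, F. and Durot, C. (2015). Marshall lemma in discrete convex estimation. \emph{Statist. Probab. Lett.} 99, 143--148.

\bibitem{biau} Biau, G. and Devroye, L. (2003). On the risk of estimates for block decreasing densities. \emph{J. Multivariate Anal.} 86, 143--165.

\bibitem{calder} Calder, J., Esedo\=glu, S. and Hero, A.~O. (2014). A Hamilton--Jacobi equation for the continuum limit of nondominated sorting. \emph{SIAM J. Math. Anal.} 46, 603--638.

\bibitem{dmm} Dal Maso, G. and Modica, L. (1986). Nonlinear stochastic homogenization and ergodic theory. \emph{J. Reine Angew. Math.} 368, 28--42.

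\bibitem{dz} Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.} 48, 3672--3698.

\bibitem{deuschel} Deuschel, J.-D. and Zeitouni, O. (1995). Limiting curves for i.i.d.\ records. \emph{Ann. Probab.} 23, 852--878.

\bibitem{dudley} Dudley, R.~M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. \emph{Z. Wahrsch. Verw. Gebiete} 61, 355--368.

\bibitem{drw} D\"umbgen, L., Rufibach, K. and Wellner, J.~A. (2007). Marshall's lemma for convex density estimation. \emph{IMS Lecture Notes Monogr. Ser.} 55, 101--107.

\bibitem{dl} Durot, C. and Lopuha\"a, H.~P. (2014). A Kiefer--Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. \emph{Electron. J. Stat.} 8, 2479--2513.

\bibitem{gao} Gao, F. and Wellner, J.~A. (2007). Entropy estimate for high-dimensional monotonic functions. \emph{J. Multivariate Anal.} 98, 1751--1764.

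\bibitem{han} Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.} 49, 2642--2671.

\bibitem{hwcs} Han, Q., Wang, T., Chatterjee, S. and Samworth, R.~J. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47, 2440--2471.

\bibitem{jankowski} Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. \emph{Ann. Statist.} 42, 625--653.

\bibitem{kw} Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. \emph{Z. Wahrsch. Verw. Gebiete} 34, 73--85.

\bibitem{ls} Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 161--187.

\bibitem{marshall} Marshall, A.~W. (1970). Discussion of Barlow and van Zwet's paper. In \emph{Nonparametric Techniques in Statistical Inference} (M.~L. Puri, ed.), 174--176. Cambridge University Press.

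\bibitem{pastukhov} Pastukhov, V. (2022). Grenander--Stone estimator: stacked constrained estimation of a discrete distribution over a general directed acyclic graph. arXiv:2210.10395.

\bibitem{polonik} Polonik, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. \emph{Ann. Statist.} 26, 1857--1877.

\bibitem{rt} Rhee, W.~T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. \emph{Trans. Amer. Math. Soc.} 307, 109--125.

\bibitem{rwd} Robertson, T., Wright, F.~T. and Dykstra, R.~L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.

\bibitem{shor} Shor, P.~W. (1986). The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica} 6, 179--200.

\bibitem{sohl} S\"ohl, J. (2015). Uniform central limit theorems for the Grenander estimator. \emph{Electron. J. Stat.} 9, 1404--1423.

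\bibitem{strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

\end{thebibliography}
\end{document}
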